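\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\Var}{Var}

\title{Conjugate Learning Theory Revisited:\\ Short Proofs of the Trainability and Generalization Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qi's conjugate learning theory explains the training of deep neural networks in two steps: the empirical risk is comparable to the gradient energy, and mini-batch stochastic gradient descent (SGD) reduces that energy to a level set by the interference between samples. We give a shorter proof of this result. The convergence theorem needs no probabilistic argument. It follows by summing one tangent-line inequality, and it holds for every sequence of batches. Its constant improves from $4$ to $8/3$, which is optimal in that generality. The same inequality yields the risk bounds. One part of those bounds is false as printed, so we give counterexamples and prove a corrected form. On the generalization side, we obtain the deterministic bound from one identity. For the probabilistic bound, we replace the estimation of the whole data distribution by the variance of one real random variable, which also removes the cardinality factor.
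\end{abstract}

\section{Introduction}

Deep neural networks are fitted by first-order methods although their objectives are not convex, and they predict well although they have many more parameters than data. Conjugate learning theory~\cite{Qi} studies both phenomena for models trained with a Fenchel--Young loss. This paper asks how little is needed to prove its principal results.

\subsection{The trainability theorem}

The main result of~\cite{Qi} has two parts. The \emph{risk bounds}~\cite[Theorem 10]{Qi} place the empirical risk between two multiples of the gradient energy, which is the mean squared norm of the per-sample gradients. The \emph{convergence theorem}~\cite[Theorem 12]{Qi} concerns SGD on $n$ samples with batch size $m$, curvature bound $L$ and learning rate $1/(2L)$. It states that within $O(\varepsilon^{-2})$ iterations the batch gradient $g_k$ satisfies
\begin{equation}\label{eq:source}
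\E\|g_k\|^2\le \varepsilon^2+\frac{4L(n-m)}{m}M,
\end{equation}
where $M$ bounds the effect of one step on the samples outside the batch.

\subsection{The generalization bounds}

Two further theorems bound the gap between expected and empirical risk. The deterministic one~\cite[Theorem 20]{Qi} involves a generalized conditional entropy. The probabilistic one~\cite[Theorem 22]{Qi} is a tail bound proportional to the number of output--label pairs. It is proved there by comparing the empirical and true distributions, first in $\ell_1$ and then in $\ell_2$.

\subsection{Toward a shorter argument}

Three observations shorten the proofs.
\begin{enumerate}
\item \textbf{The sampling of batches is irrelevant.} The number $M$ already controls every effect of the choice of batch. The step-by-step expectations and the independence of batches used in~\cite{Qi} can therefore be removed from the proof of~\eqref{eq:source}.
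\item \textbf{Tangent lines suffice.} A concave function lies below its tangents. Applied along an SGD step, this gives the convergence theorem. Applied between prediction and target, it gives the risk bounds, and the two divergence inequalities quoted in~\cite{Qi} are no longer needed.
\item \textbf{The generalization gap is a scalar average.} Its variance can be bounded directly, without estimating the data distribution.
\end{enumerate}

\subsection{Main contributions}

\begin{enumerate}
\item We prove the convergence theorem in two displayed inequalities, for arbitrary batches and with $8/3$ in place of $4$. (Theorem~\ref{thm:sgd})
\item We prove the standardized risk bounds and the bounds for squared error and cross entropy at full strength. The bound for a general generating function cannot be proved as printed. We correct it and show that both corrections are necessary. (Theorem~\ref{thm:risk}, Corollary~\ref{cor:losses}, Example~\ref{ex:hessian})
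\item We give direct proofs of both generalization bounds. The probabilistic one loses its cardinality factor. (Theorems~\ref{thm:det} and~\ref{thm:prob})
\end{enumerate}
For trainability, the simplification consists in removing steps. We keep Qi's separation of the batch from its complement and the classical descent argument. For the probabilistic bound, the route is different. No result of~\cite{Qi} is used in any proof.

\subsection{Paper organization}

Sections~\ref{sec:pre} and~\ref{sec:frame} fix the tools and the setting. Section~\ref{sec:train} treats trainability and Section~\ref{sec:gen} generalization. Section~\ref{sec:ex} tests the statements on exact examples, and Section~\ref{sec:rel} discusses earlier work. The proofs of the theorems and corollaries are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

\begin{itemize}
\item The input set $\X$ and the target set $\Y\subset\mathbb{R}^d$ are finite, and $q$ is a distribution on $\X\times\Y$. The dataset $s$ consists of $n$ samples $z=(x,y)$ and has empirical distribution $\hat q$. Repeated samples are counted with multiplicity.
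\item The model $f_\theta:\X\to\mathbb{R}^d$ is differentiable in $\theta\in\mathbb{R}^P$.
\item The norm $\|\cdot\|$ is Euclidean, logarithms are natural, and $\lmin,\lmax$ denote the extreme eigenvalues of a symmetric matrix.
\item For a proper closed convex function $\Phi$, the conjugate is $\Phi^*(\nu)=\sup_u\{\langle u,\nu\rangle-\Phi(u)\}$. The Fenchel--Young loss~\cite{BMN} is
\[
d_\Phi(u,\nu)=\Phi(u)+\Phi^*(\nu)-\langle u,\nu\rangle .
\]
\end{itemize}

\subsection{Supporting lemmas}

The definition of $\Phi^*$ gives $d_\Phi\ge0$. We use three other textbook facts~\cite[Theorems 23.5 and 6.1, Corollary 7.5.1]{Rock}. First, $d_\Phi(\nabla\Phi^*(\nu),\nu)=0$ wherever the gradient exists. Second, if $p$ is in the relative interior of $\dom\Phi$ and $y\in\dom\Phi$, then the half-open segment $[p,y)$ stays in the relative interior. Third, $\Phi$ is continuous on $[p,y]$.

The only calculus estimate we need is the following classical one.

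\begin{lemma}[Tangent inequality]\label{lem:tan}
Let $\varphi$ be continuous on $[0,1]$ and twice differentiable on $[0,1)$. If $\varphi''\le K$, then $\varphi(1)\le\varphi(0)+\varphi'(0)+K/2$. If $\varphi''\ge K$, the reverse inequality holds.
\end{lemma}
\begin{proof}
In the first case $\varphi(t)-Kt^2/2$ is concave, so it lies below its tangent at $0$. In the second case it is convex, so it lies above.
\end{proof}

\section{Conjugate learning framework}\label{sec:frame}

\subsection{The learning problem}

Following~\cite{Qi}, let $\Phi$ equal a strictly convex generating function $\Omega$ on a convex set $C$, and $+\infty$ elsewhere. The function $\Phi$ is proper and closed, $\Y\subseteq\dom\Phi$, and $\Phi^*$ is differentiable at the model outputs. A sample $z=(x,y)$ has loss, prediction and residual
\[
\ell_z(\theta)=d_\Phi(y,f_\theta(x))\ge0,\qquad p=\nabla\Phi^*(f_\theta(x)),\qquad r=y-p .
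\]

\subsection{Key quantities}

All the following quantities are those of~\cite{Qi}.

\begin{definition}[Risks]
We write $\R(\theta,\cdot)$ for the mean of $\ell_z(\theta)$ over a set of samples or a distribution. The standardized risk $\R^\circ(\theta,\cdot)$ is the corresponding mean of $\|r\|^2$. The generalization error and the maximal loss are
\[
\gen(\theta,s)=|\R(\theta,q)-\R(\theta,\hat q)|,\qquad \gamma(\theta)=\max_{z\in\X\times\Y}\ell_z(\theta).
\]
\end{definition}

\begin{definition}[Gradient energy and structure matrix]
The gradient energy is $G(\theta)=\frac1n\sum_{z\in s}\|\nabla\ell_z(\theta)\|^2$. The structure matrix is $A_x=J_xJ_x^\top$, where $J_x$ is the $d\times P$ Jacobian of $\theta\mapsto f_\theta(x)$. The least and greatest eigenvalues of these matrices over the dataset are $\lmin(A_s)$ and $\lmax(A_s)$.
\end{definition}

\begin{definition}[Entropy and information loss]\label{def:ent}
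For $(X,Y)$ with law $\rho$, put $W=f_\theta(X)$, $U=\E[Y\mid X]$ and $V=\E[Y\mid W]$. The generalized conditional entropy and the relative information loss are
\[
\Ent(\rho)=\E\,\Phi(Y)-\E\,\Phi(U),\qquad
\mathcal L(\theta,\rho)=\E\bigl[\Phi(U)-\Phi(V)-\langle\nabla\Omega(V),U-V\rangle\bigr].
\]
For negative entropy, the coordinates with $V_j=0$ are omitted, as usual for the Kullback--Leibler divergence. On those coordinates $U_j=0$ almost surely.
\end{definition}

\section{Trainability in conjugate learning}\label{sec:train}

We first compare the risk with the gradient energy, and then bound the energy along SGD.

\subsection{Empirical risk bounds}

\begin{theorem}[Risk and gradient energy]\label{thm:risk}
Suppose $\lmin(A_s)>0$.
\begin{enumerate}
\item The standardized risk satisfies
\[
\frac{G(\theta)}{\lmax(A_s)}\le\R^\circ(\theta,s)\le\frac{G(\theta)}{\lmin(A_s)} .
\]
\item Suppose that, for every sample, $p$ is in the relative interior of $\dom\Phi$ and $\Omega$ is twice differentiable at the points of $[p,y)$, with $aI\preceq\nabla^2\Omega\preceq bI$ there and $0\le a\le b$. Then
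\[
\frac{a\,G(\theta)}{2\lmax(A_s)}\le\R(\theta,s)\le\frac{b\,G(\theta)}{2\lmin(A_s)} .
\]
\end{enumerate}
The per-sample bounds are the case $s=\{z\}$.
\end{theorem}
See Appendix~\ref{app:risk} for the proof.

Part 1 is the first part of~\cite[Theorem 10]{Qi}. The second part of that theorem has no factor $1/2$, and it measures the Hessian only at the predictions. Example~\ref{ex:hessian} shows that both of its inequalities then fail. Our interiority condition is implicit in~\cite{Qi}, where $\Phi$ is differentiated twice at $p$. That paper also allows global Hessian bounds, and under that reading our upper bound is stronger by a factor of two.

For the two standard losses, the bounds of~\cite[Corollary 11]{Qi} need no correction.

\begin{corollary}[Squared error and cross entropy]\label{cor:losses}
Suppose $\lmin(A_s)>0$. For $\Phi=\frac12\|\cdot\|^2$, part 2 of Theorem~\ref{thm:risk} holds with $a=b=1$. For $\Phi(u)=\sum_ju_j\log u_j$ on the probability simplex,
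\[
\frac{G(\theta)}{\lmax(A_s)}\le\R(\theta,s)\le\frac{G(\theta)}{p_{\min}\,\lmin(A_s)},
\]
where $p_{\min}$ is the least predicted probability on the dataset.
\end{corollary}
See Appendix~\ref{app:losses} for the proof. The constant in the last lower bound is $1$, compared with $1/(2\ln2)$ in~\cite{Qi}.

\subsection{Gradient energy along SGD}

Fix $\theta_0$ and write $R_0=\R(\theta_0,s)$. Given batches $s_k\subseteq s$ of size $m$, the iteration is
\[
\theta_{k+1}=\theta_k-\alpha g_k,\qquad g_k=\nabla_\theta\R(\theta_k,s_k).
\]

\begin{definition}[Gradient correlation factor~\cite{Qi}]
Let
\[
M=\sup_k\bigl|\R(\theta_{k+1},s\setminus s_k)-\R(\theta_k,s\setminus s_k)\bigr|,
\]
with $M=0$ if $m=n$. When the batches are random, $M$ stands for a constant that bounds this supremum almost surely, as in~\eqref{eq:source}.
\end{definition}

\begin{theorem}[Convergence for arbitrary batches]\label{thm:sgd}
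Suppose each $\ell_z$, $z\in s$, is twice differentiable with $\nabla^2\ell_z\preceq LI$, where $L>0$. Let $\alpha=1/(2L)$. For every sequence of batches and every $T\ge0$,
\begin{equation}\label{eq:path}
\sum_{k<T}\|g_k\|^2\le\frac{8L}{3m}\bigl(nR_0+T(n-m)M\bigr).
\end{equation}
Consequently, for $\varepsilon>0$ and any positive integer $T\ge 8LnR_0/(3m\varepsilon^2)$:
\begin{enumerate}
\item For random batches with any joint law, some $k<T$ satisfies
\[
\E\|g_k\|^2\le\varepsilon^2+\frac{8L(n-m)}{3m}M .
\]
\item For $m=1$ and independent uniform draws, some $k<T$ satisfies
\[
\E\,G(\theta_k)\le\varepsilon^2+\tfrac83L(n-1)M .
\]
\end{enumerate}
Both bounds also hold for the average over $k<T$.
\end{theorem}
See Appendix~\ref{app:sgd} for the proof.

This contains~\cite[Theorem 12]{Qi}, with the error floor and the iteration count each multiplied by $2/3$. The proof there likewise bounds the average and the minimum over $k<T$. Example~\ref{ex:last} shows that the last iterate cannot be used instead.

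The achievable-risk bound of~\cite[Corollary 13]{Qi} is obtained by dropping $\varepsilon$ from~\eqref{eq:source}. Since~\eqref{eq:path} holds on every run, we may apply it at a random time, and this shows that the bound is actually reached.

\begin{corollary}[Achievable risk]\label{cor:hit}
In the setting of Theorem~\ref{thm:sgd}(2), suppose $(n-1)M>0$. Let $\tau$ be the first $k$ with $G(\theta_k)\le4L(n-1)M$. Then $\E\tau\le 2nR_0/((n-1)M)$. If $\lmin(A_s)>0$ at $\theta_\tau$, then
\[
\R^\circ(\theta_\tau,s)\le\frac{4L(n-1)M}{\lmin(A_s)} .
\]
Under the hypotheses of Theorem~\ref{thm:risk}(2), $\R(\theta_\tau,s)$ is at most $b/2$ times this bound. If instead $(n-1)M=0$, then $G(\theta_k)\to0$ almost surely.
\end{corollary}
See Appendix~\ref{app:hit} for the proof.

\section{Generalization in conjugate learning}\label{sec:gen}

\subsection{Deterministic bounds}

\begin{theorem}[Deterministic bound]\label{thm:det}
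For every $\theta$ and every distribution $\rho$ on $\X\times\Y$,
\[
\Ent(\rho)+\mathcal L(\theta,\rho)\le\R(\theta,\rho)\le\gamma(\theta).
\]
Hence $\gen(\theta,s)\le\gamma(\theta)-\Ent(\rho)-\mathcal L(\theta,\rho)$, where $\rho$ is whichever of $q$ and $\hat q$ has the smaller risk.
\end{theorem}
See Appendix~\ref{app:det} for the proof. The last assertion covers both cases of~\cite[Theorem 20]{Qi}.

\subsection{Probabilistic bounds}

\begin{theorem}[Probabilistic bound]\label{thm:prob}
Fix $\theta$, and let $s$ consist of $n$ independent draws from $q$. For every $\varepsilon>0$,
\begin{equation}\label{eq:new}
\Pr\bigl(\gen(\theta,s)\ge\varepsilon\bigr)\le\frac{\gamma(\theta)^2(1-\|q\|^2)}{2n\varepsilon^2}.
\end{equation}
In particular, with $N=|f_\theta(\X)|\,|\Y|$,
\begin{equation}\label{eq:old}
\Pr\bigl(\gen(\theta,s)\ge\varepsilon\bigr)\le\frac{N\gamma(\theta)^2(1-\|q\|^2)}{4n\varepsilon^2}.
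\end{equation}
\end{theorem}
See Appendix~\ref{app:prob} for the proof.

Inequality~\eqref{eq:old} is~\cite[Theorem 22]{Qi}. By~\eqref{eq:new}, its dependence on the number of model outputs is unnecessary. The parameter $\theta$ must be independent of the sample in either form (Example~\ref{ex:dep}).

\section{Validation on exact examples}\label{sec:ex}

\begin{example}[Both corrections to the risk bound are needed]\label{ex:hessian}
Take a single input, $f_\theta=\theta\in\mathbb{R}$, $y=1$ and $\theta=0$. Let $\Phi(u)=u^2/2+cu^4$ with $c\ge0$. Then $p=0$, $A_x=G=\Phi''(p)=1$ and $\R=1/2+c$. The second part of~\cite[Theorem 10]{Qi} would give $1\le\R\le1$. Its lower bound fails at $c=0$, where the Hessian is constant, and its upper bound fails at $c=1$. Since $c$ is arbitrary, no constant factor repairs an upper bound that uses the Hessian only at $p$.
\end{example}

The remaining examples use $\Phi(u)=u^2/2$.

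\begin{example}[The constant $8/3$ is optimal for arbitrary batches]
Take $f_\theta=\theta$, two targets $\pm1$ and $m=1$, so that $L=1$ and $\alpha=1/2$. Start from $\theta_0=-1/3$ and use the targets $+1,-1,+1,\dots$ in turn. The iterates alternate between $-1/3$ and $1/3$. Each step raises the out-of-batch loss from $2/9$ to $8/9$, so $M=2/3$. At every step, $\|g_k\|^2=16/9=\frac83L(n-1)M$.
\end{example}

\begin{example}[The last iterate is not controlled]\label{ex:last}
Take $n=m=1$, $y=0$ and $f_\theta=2\cos(\theta/2)$. The loss is $1+\cos\theta$, so $L=1$, $M=0$ and $R_0\le2$. The update $\theta\mapsto\theta+\frac12\sin\theta$ is a bijection of $[0,\pi]$. For each $T$, some initial point therefore gives $\theta_T=\pi/2$ and $\|g_T\|^2=1$.
\end{example}

\begin{example}[The tail bound requires a fixed model]\label{ex:dep}
Let $X$ be uniform on $2n$ points and let $\Y=\{0\}$. After seeing $s$, choose the model that equals $0$ on the observed inputs and $1$ elsewhere. For every sample, $N=2$, $\gamma=1/2$ and $\gen\ge1/4$. At $\varepsilon=1/4$ the right side of~\eqref{eq:old} is at most $2/n$, so the inequality fails for $n\ge3$.
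\end{example}

\section{Related work}\label{sec:rel}

\subsection{Trainability}

\subsubsection{Risk and gradient norms}

The closest work is~\cite{Qi}, whose statements and definitions we follow. The identity $\|\nabla\ell_z\|^2=r^\top A_xr$ appears there and earlier in Qi, Gong and Li~\cite{QGLa}. Our proof of Theorem~\ref{thm:risk}(1) is theirs. Liu, Zhu and Belkin~\cite{LZB} use the analogous identity for the full tangent kernel to verify a Polyak--\L{}ojasiewicz condition.

Hessian bounds on a Bregman divergence, with the factor $1/2$, are standard. They are recorded in~\cite{QGLb} and in the later paper~\cite{Qi2}. Those two papers extend the trainability analysis to generalized notions of convexity and smoothness, which we do not treat. Deriving Pinsker-type inequalities from second derivatives along a segment is also a known method; see, for example,~\cite{GZB}.

\subsubsection{Descent arguments}

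Summing one-step decreases is the classical analysis of gradient descent~\cite[Section 1.2.3]{Nes}. Ghadimi and Lan~\cite{GL} carry it out in expectation for non-convex SGD, where the quantity controlled is the full gradient. The gradient confusion of Sankararaman et al.~\cite{San} is a related measure of interference between samples. For $m=n$, Theorem~\ref{thm:sgd} is the classical rate for gradient descent, so every proof of it must establish that rate. Our proof adds only the term $(n-m)M$ to the textbook argument.

\subsection{Generalization}

The identity behind Theorem~\ref{thm:det} expresses the optimality of conditional expectation for Bregman losses, studied by Banerjee, Guo and Wang~\cite{BGW}. Its Fenchel--Young form, conditioned on the input, is in~\cite{QGLa}. The proof in~\cite{Qi} combines such a decomposition with a separate computation on the level sets of the model, and we merge the two. Theorem~\ref{thm:prob} uses only Chebyshev's inequality and the familiar formula for a variance in terms of an independent copy.

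\section{Conclusion}

The trainability theorem of conjugate learning follows from the chain rule, the tangent inequality and the nonnegativity of the loss. Its convergence part is deterministic. The two generalization bounds follow from one conditional expectation and one variance estimate. The shorter proofs also make the limits of these results visible: $M$ and $\lmin(A_s)$ enter as given quantities, and the tail bound does not apply to a model fitted on the same sample.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

\begin{proof}
The chain rule gives $\nabla\ell_z=-J_x^\top r$, so $\|\nabla\ell_z\|^2=r^\top A_xr$. This lies between $\lmin(A_s)\|r\|^2$ and $\lmax(A_s)\|r\|^2$. Averaging over $s$ proves part 1.

For part 2, put $\varphi(t)=d_\Phi(p+tr,f_\theta(x))\ge0$. It vanishes at $0$. It is also finite for small negative $t$, because $p$ is relatively interior. Hence $\varphi'(0)=0$. Since $\varphi(1)=\ell_z$ and $\varphi''(t)=r^\top\nabla^2\Omega(p+tr)\,r$, Lemma~\ref{lem:tan} gives
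\[
\tfrac a2\|r\|^2\le\ell_z\le\tfrac b2\|r\|^2 .
\]
Average over $s$ and apply part 1.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:losses}}\label{app:losses}

\begin{proof}
For squared error, $\nabla^2\Omega=I$. For negative entropy, $p$ is the softmax of $f_\theta(x)$ and has positive entries. Take $\varphi$ as above and put $u=p+tr$ for $0\le t<1$. Then
\[
\varphi''(t)=\sum_j\frac{r_j^2}{u_j}\ge\|r\|_1^2\ge2\|r\|^2 .
\]
The first inequality is Cauchy--Schwarz with $\sum_ju_j=1$. The second holds because $\sum_jr_j=0$ forces $|r_j|\le\|r\|_1/2$. Lemma~\ref{lem:tan} now gives $\ell_z\ge\|r\|^2$. In the other direction, $\log v\le v-1$ gives
\[
\ell_z=\sum_jy_j\log\frac{y_j}{p_j}\le\sum_j\frac{y_j^2}{p_j}-1=\sum_j\frac{r_j^2}{p_j}\le\frac{\|r\|^2}{p_{\min}} .
\]
Average over $s$ and apply Theorem~\ref{thm:risk}(1).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

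\begin{proof}
Lemma~\ref{lem:tan}, applied to $t\mapsto\R(\theta_k-t\alpha g_k,s_k)$, gives
\[
\R(\theta_{k+1},s_k)-\R(\theta_k,s_k)\le\Bigl(-\alpha+\frac{L\alpha^2}{2}\Bigr)\|g_k\|^2=-\frac{3}{8L}\|g_k\|^2 .
\]
In the same step, the other $n-m$ losses rise by at most $(n-m)M$ in total. After $T$ steps, the sum of all $n$ losses therefore satisfies
\[
0\le n\R(\theta_T,s)\le nR_0+T(n-m)M-\frac{3m}{8L}\sum_{k<T}\|g_k\|^2 ,
\]
which is~\eqref{eq:path}. For item 1, divide by $T$, take expectations and bound the minimum by the average. In item 2, the $k$th draw is uniform and independent of $\theta_k$, so $\E\|g_k\|^2=\E\,G(\theta_k)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hit}}\label{app:hit}

\begin{proof}
Put $c=L(n-1)M$, and first suppose $c>0$. Let $\sigma=\min(\tau,T)$. The event $\{k<\sigma\}$ is determined before the $k$th draw. By the definition of $\tau$ and by~\eqref{eq:path} at time $\sigma$,
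\[
4c\,\E\sigma\le\E\sum_{k<\sigma}G(\theta_k)=\E\sum_{k<\sigma}\|g_k\|^2\le\tfrac83\bigl(LnR_0+c\,\E\sigma\bigr).
\]
Thus $\E\sigma\le2LnR_0/c$. Letting $T\to\infty$ gives the same bound for $\E\tau$, and Theorem~\ref{thm:risk} at $\theta_\tau$ gives the risk bounds. If $c=0$, then~\eqref{eq:path} yields $\E\sum_{k\ge0}G(\theta_k)\le8LnR_0/3$, so $G(\theta_k)\to0$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

\begin{proof}
In the notation of Definition~\ref{def:ent}, $\E[U\mid W]=\E[Y\mid W]=V$. The inner product in $\mathcal L$ therefore has mean zero, and $\E\langle Y,W\rangle=\E\langle V,W\rangle$. It follows that
\[
\R(\theta,\rho)-\Ent(\rho)-\mathcal L(\theta,\rho)=\E\bigl[\Phi(V)+\Phi^*(W)-\langle V,W\rangle\bigr]=\E\,d_\Phi(V,W)\ge0 .
\]
Also $\R(\theta,\rho)\le\gamma(\theta)$, since a mean is at most a maximum. Apply the upper bound to the larger of the two risks and the lower bound to the smaller.
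\end{proof}

\subsection{Proof of Theorem~\ref{thm:prob}}\label{app:prob}

\begin{proof}
Let $Z,\tilde Z$ be independent with law $q$. All losses lie in $[0,\gamma(\theta)]$, so
\[
\Var(\ell_Z)=\tfrac12\E(\ell_Z-\ell_{\tilde Z})^2\le\tfrac12\gamma(\theta)^2\Pr(Z\ne\tilde Z)=\tfrac12\gamma(\theta)^2(1-\|q\|^2).
\]
The empirical risk is the mean of $n$ independent copies of $\ell_Z$, so Chebyshev's inequality gives~\eqref{eq:new}. This implies~\eqref{eq:old} when $N\ge2$. When $N=1$, the loss is constant and $\gen(\theta,s)=0$.
\end{proof}

\end{document}
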